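\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Tangency Criterion for Switching with a Finite Monoid of Resets
and Application to Controlled SDDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
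\maketitle

\begin{abstract}
We consider a semimartingale whose state is reset at each intervention of an
adapted switching control. The reset maps are time independent, have bounded
Lipschitz derivatives and generate a finite monoid, but they need not be
contractions. We show that a Burkholder--Davis--Gundy inequality holds uniformly
in the control if and only if idempotent loops of resets with the same mode and
the same image are tangent along that image. When tangency fails, Brownian noise
can, from suitable initial states, be turned into a displacement of fixed size in
an arbitrarily short time. For affine resets, the largest mean displacement that
$n$ switches can extract from a Brownian motion is either bounded or of order
$\sqrt n$. Under the tangency condition we then prove existence of optimal
switching controls for stochastic delay equations with jumps. The noise
coefficients may have linear growth if the resets are affine, and square-root
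growth otherwise.
\end{abstract}

\section{Introduction}

In an optimal switching problem a controller moves a system between finitely many
modes and pays a cost for each move. When the underlying process is not affected
by the control, an optimal strategy can be constructed from interconnected Snell
envelopes \cite{DHP}. Perninge \cite{P} extended this method to rewards that
depend on the history of the control. He applied it to stochastic delay
differential equations (SDDEs) in which a switch from mode $b$ to mode $b'$ sends
the state through a reset map $h_{b,b'}$.

That application needs estimates which are uniform in the number of switches,
and it rests on two hypotheses about the resets. The \emph{contraction hypothesis}
\cite[Assumption 5.2(iii)]{P} says that they are non-expansive in the Euclidean
norm and satisfy $|h_{b,b'}(x)|\le C\vee|x|$. The \emph{reduction hypothesis}
\cite[Assumption 5.7(iii)]{P} says that every composition of resets equals one of
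bounded length. The latter is used in \cite[Proposition 5.8]{P} to replace a burst
of switches in a short interval by a few simultaneous ones.

Contractivity is also the usual hypothesis elsewhere. It is retained in the work
of J\"onsson and Perninge \cite{JP} on impulse control of functional equations.
Maximal inequalities for a martingale interlaced with linear contractions go back
to Kotelenez \cite{Kot}. The most general result of this type known to us is due
to van Neerven and Veraar \cite{NV}, who extend an inequality of Pinelis
\cite{Pin} to predictable linear contractions of a 2-smooth Banach space. These
proofs use a smooth function that the maps do not increase. Stability of a
switched system does not in general provide such a function; see
\cite[Section 2]{MCS}.

We ask what the reduction hypothesis gives on its own. \emph{If the resets have
only finitely many compositions, when does a short burst of switches act like
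simultaneous switches, however many there are?} Without noise the state stays in
a finite orbit. With noise the answer is less obvious. Let $x$ and $y$ be the
surplus volumes in two reservoirs with Brownian inflows. An operator who can
release and pump has the resets $(x,y)\mapsto(0,x+y)$ and $(x,y)\mapsto(x+y,0)$,
and no strategy produces large moments. An operator who can release and spill has
$(x,y)\mapsto(0,x+y)$ and $(x,y)\mapsto(0,y)$. By releasing positive increments
and discarding negative ones, she collects the infinite variation of the inflow.

Our first contribution is a complete answer for time independent resets with
bounded Lipschitz derivatives (Theorem~\ref{thm:main}). The only obstruction is
the one in the second example: two retractions onto the same set whose
derivatives differ on that set. That such a pair rectifies noise is elementary,
and is reminiscent of Brownian motors \cite{AH}. The main point is the converse.
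If there is no such pair, then a Burkholder--Davis--Gundy (BDG) inequality holds
uniformly over all adapted controls. Its proof uses the ideal structure of the
monoid in place of a Lyapunov function. The criterion becomes false if the
derivatives are only H\"older continuous.

Our second contribution is an existence theorem for optimal switching of SDDEs
with such resets, in which tangency replaces the contraction hypothesis
(Theorem~\ref{thm:sdde}). For affine resets, tangency is necessary for the theorem
to hold for all coefficients and rewards. For non-affine resets we require
square-root growth of the noise coefficients, and this exponent cannot be raised.
Since \cite{P} allows time dependent and non-differentiable contractions, neither
existence theorem contains the other.

Section~\ref{sec:prel} contains the formulation, the main theorem and two lemmas.
The maximal inequality is proved in Section~\ref{sec:max} and its converse in
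Section~\ref{sec:nec}. Section~\ref{sec:sdde} treats reservoir networks and SDDEs.

\section{Preliminaries}\label{sec:prel}

Fix $T\in(0,\infty)$ and a probability space with a filtration
$(\mcF_t)_{0\le t\le T}$ that satisfies the usual conditions and carries a
$d$-dimensional Brownian motion $W$. We use the following notation.
\begin{itemize}
\item $\|\cdot\|_q$ is the norm of $L^q(\Prob)$, and $C$ is a constant whose value
may vary. For an $\R^d$-valued local martingale $M$, we write $[M]$ for the sum of
the quadratic variations of its coordinates. We put
$\osc_{[s,t]}M:=\sup_{r,r'\in[s,t]}|M_r-M_{r'}|$.

\item A \emph{driver} is a process $Z=M+A$, where $M$ is a c\`adl\`ag
$\R^d$-valued local martingale, $A$ is continuous and adapted with finite total
variation process $|A|$, and $M_0=A_0=0$.

\item The set of modes is $\mcI=\{1,\dots,m\}$, $m\ge2$, and the state space is
$E:=\mcI\times\R^d$. Sums, differences, norms and derivatives on $E$ refer to the
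$\R^d$-component.

\item A \emph{control} is a sequence $u=(\tau_j,\beta_j)_{j\ge1}$ of stopping times
$0=:\tau_0\le\tau_1\le\dots\le T$ and $\mcF_{\tau_j}$-measurable variables
$\beta_j$. We require that, for an a.s.\ finite $N$,
$\beta_j\in\mcI\setminus\{\beta_{j-1}\}$ for $j\le N$ and
$(\tau_j,\beta_j)=(T,\dagger)$ for $j>N$. Here $\beta_0$ is the initial mode and
$\dagger$ means that no switch is made. The set of controls is $\mcU$, and
$\mcU^n$ is the subset with $N\le n$.
\end{itemize}

\subsection{Problem formulation}

We are given resets $h_{b,b'}:\R^d\to\R^d$ for $b\ne b'$, and we set
$h_{b,b}:=\mathrm{id}$. Define $H_b:E\to E$ by $H_b(b',x):=(b,h_{b',b}(x))$. Let
$S$ be the monoid generated by $H_1,\dots,H_m$ under composition. We denote its
identity by $1$ and set $H_\dagger:=1$.

\begin{ass}\label{ass:h}
\begin{enumerate}[(i)]
\item The monoid $S$ is finite.
\item Each $h_{b,b'}$ is differentiable, with a bounded and Lipschitz derivative.
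\end{enumerate}
\end{ass}

The reduction hypothesis, with compositions read in chronological order, implies
(i). We let $L\ge1$ be a common bound for the derivatives $Dp$, $p\in S$, and
$\Lambda$ their smallest common Lipschitz constant in $x$. Thus $\Lambda=0$
exactly when the resets are affine.

Given a driver $Z$, a control $u$ and $x_0\in E$, define recursively
\[
X^j_t:=x_j+Z_t-Z_{\tau_j}\quad(\tau_j\le t\le\tau_{j+1}),\qquad
x_{j+1}:=H_{\beta_{j+1}}(X^j_{\tau_{j+1}}).
\]
The switched process $X=X^u$ equals $X^j$ on $[\tau_j,\tau_{j+1})$, and
$X_T:=X_T^N$. For $i<j$ put $w_{i,j}:=H_{\beta_j}\cdots H_{\beta_{i+1}}$, and put
$w_{j,j}:=1$. Had the first $j$ switches been simultaneous, they would have led
from $x_0$ to $w_{0,j}(x_0)$. The error of this replacement is
\[
R^u:=\sup_{j\ge0}\ \sup_{\tau_j\le t\le\tau_{j+1}}|X^j_t-w_{0,j}(x_0)|.
\]

\noindent\textbf{Problem 1.} Determine the resets for which a small driver gives a
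small $R^u$, uniformly in $u\in\mcU$.

\begin{defn}
A \emph{loop} at mode $b$ is a map $h_{b_{n-1},b_n}\circ\dots\circ h_{b_1,b_2}$
with $b_1=b_n=b$. The resets satisfy the \emph{tangency condition} (T) if,
whenever $e=e\circ e$ and $e'=e'\circ e'$ are loops at the same mode with the same
image $F$, we have $De=De'$ at every point of $F$.
\end{defn}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:h} the following are equivalent.
\begin{enumerate}[(a)]
\item Condition {\rm(T)} holds.
\item For each $q\in[1,\infty)$ there is a $C$ such that, for every driver,
initial state and control,
\begin{equation}\label{eq:bdg}
\|R^u\|_q\le C\,\big\|[M]_T^{1/2}+\Lambda[M]_T+|A|_T\big\|_q .
\end{equation}
\item For $Z=W$, every $x_0\in E$ and every $\varepsilon>0$,
\[
\lim_{t\downarrow0}\ \sup_{u\in\mcU}\Prob\big[\dist(X^u_t,Sx_0)>\varepsilon\big]=0 .
\]
\end{enumerate}
If the resets are affine and $Z=W$, then for every $x_0$ and $q\in[1,\infty)$ the
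sequence $\sup_{u\in\mcU^n}\|X_T^u\|_q$ is bounded when {\rm(T)} holds. When
{\rm(T)} fails, it lies between two positive multiples of $\sqrt n$ for all
large $n$.
\end{thm}

\begin{rem}
Differentiable non-expansive resets satisfy (T). Indeed, $ee'=e'$ and $e'e=e$, so
at a point of $F$ the maps $De$ and $De'$ are linear projections with the same
range. They have norm at most one, so both are orthogonal.
\end{rem}

\begin{rem}\label{rem:ex}
Let $\phi_1=\mathrm{id},\phi_2,\dots,\phi_m$ generate a finite monoid $\Sigma$ of
maps of $\R^d$, and put $h_{b,b'}:=\phi_{b'}$ for $b\neq b'$. Then $S$ is finite,
every loop belongs to $\Sigma$, and every element of $\Sigma$ is a loop at
mode~$1$. So (T) is a condition on the idempotents of $\Sigma$. For example, take
$\phi_2(x,y)=(x,0)$ and $\phi_3(x,y)=(x+\psi(y),0)$, where $\psi(0)=0$ and $\psi'$
is bounded and Lipschitz. Then (T) holds if and only if $\psi'(0)=0$. In
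particular, (T) is not a property of the abstract monoid alone.
\end{rem}

\subsection{Two lemmas}

The \emph{rank} of $p\in S$ is $\rk(p):=\#(pS)$. Part (ii) below is a first-order
version of a classical fact about finite semigroups: if each $\mathcal R$-class
has at most one idempotent, then right multiplication acts on $\mathcal R$-classes
by partial injections \cite[Chapter 4]{RS}.

\begin{lem}\label{lem:alg}
Let Assumption~\ref{ass:h} hold and let $p,p',w\in S$.
\begin{enumerate}[(i)]
\item We have $\rk(pw)\le\rk(p)\wedge\rk(w)$. If $\rk(pw)=\rk(p)$, then $pwS=pS$
and $pw(E)=p(E)$.
\item Assume {\rm(T)}. If $pw=p'w$ and $p,p',w,pw$ all have the same rank, then
$D(\pi p)=D(\pi p')$ on $w(E)$ for every $\pi\in S$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The set $pwS$ is a subset of $pS$ and an image of $wS$. If $\rk(pw)=\rk(p)$,
then $pwS=pS\ni p$, and hence $p(E)\subset pw(E)\subset p(E)$.

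(ii) By (i), $pS=pwS=p'S$. Choose $a,a'\in S$ with $pwa=p$ and $pwa'=p'$. Then also
$p'wa'=p'$. Let $e$ and $e'$ be idempotent positive powers of $wa$ and $wa'$. We
get $pe=p$ and $pe'=p'$, so $e$ and $e'$ have rank at least $\rk(w)$. They belong
to $wS$, and (i) gives $e(E)=e'(E)=w(E)$.

If $w=1$, then $e=e'=1$. Otherwise $w(E)$ lies in a single mode, and the
restrictions of $e$ and $e'$ to that mode are idempotent loops with image $w(E)$.
In both cases, each $z\in w(E)$ satisfies $e(z)=e'(z)=z$ and $De(z)=De'(z)$. By the
chain rule,
\[
D(\pi p')(z)=D(\pi p)(z)\,De'(z)=D(\pi p)(z)\,De(z)=D(\pi p)(z).\qedhere
\]
\end{proof}

We also need Garsia's lemma \cite[VI.99]{DM}. Suppose that $\alpha_i\ge0$ is
adapted to a discrete filtration $(\mathcal G_i)$, that $\zeta\geq 0$, and that
$\E[\sum_{l\ge i}\alpha_l\,|\,\mathcal G_i]\le\E[\zeta\,|\,\mathcal G_i]$ for all
$i$. Then $\|\sum_i\alpha_i\|_q\le q\|\zeta\|_q$ for $q\ge1$.

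\begin{lem}\label{lem:osc}
Let $0=\theta_0\le\theta_1\le\cdots$ be stopping times that are a.s.\ eventually
equal to $T$, and let $G$ be an $\R^d$-valued local martingale. For $r\in\{1,2\}$
and $q\in[1,\infty)$,
\[
\Big\|\sum_i(\osc_{[\theta_i,\theta_{i+1}]}G)^r\Big\|_q
\le C_{q,d}\Big\|\sum_i\big([G]_{\theta_{i+1}}-[G]_{\theta_i}\big)^{r/2}\Big\|_q .
\]
\end{lem}

\begin{proof}
Call the summands on the left $\alpha_i$ and those on the right $\alpha_i'$. The
conditional BDG inequality gives
$\E[\alpha_i|\mcF_{\theta_i}]\le C\E[\alpha'_i|\mcF_{\theta_i}]$. Garsia's lemma
therefore applies with $\mathcal G_i=\mcF_{\theta_{i+1}}$ and
$\zeta=\sup_i\alpha_i+C\sum_i\alpha_i'$. By BDG again,
$\|\sup_i\alpha_i\|_q\le C\|[G]_T^{r/2}\|_q\le C\|\sum_i\alpha'_i\|_q$.
\end{proof}

\section{A maximal inequality}\label{sec:max}

Noise that enters after switch $l$ reaches switch $j$ through the map $w_{l,j}$,
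which depends on the future. We shall replace $l\mapsto w_{l,j}$ by a sequence
made of boundedly many pieces of adapted sequences. The pieces are taken from a
finite list fixed in advance. Condition (T) makes the error of this replacement
quadratic in the noise.

The replacement is carried out along a hierarchy of blocks of bounded depth. This
idea comes from the factorization forests of Simon \cite{Sim} and their
deterministic variant due to Colcombet \cite{Col}.

\begin{thm}\label{thm:max}
Under Assumption~\ref{ass:h} and {\rm(T)}, inequality \eqref{eq:bdg} holds with a
constant that depends only on $q$, $d$, $\#S$ and $L$.
\end{thm}

\begin{proof}
Put $K:=\#S$ and $V:=\Lambda[M]+|A|$. All constants depend only on $q,d,K,L$.
Steps 1 and 2 set up an induction on the rank, and Steps 3 and 4 carry it out.

\medskip\noindent\textbf{Step 1. Telescoping.}
A \emph{guess} is an $S$-valued sequence $Q=(Q_l)_{l\ge0}$ with $Q_l$ measurable
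with respect to $\mcF_{\tau_l}$. It defines the local martingale
\[
M^Q:=\int_0^\cdot\sum_l\one_{(\tau_l,\tau_{l+1}]}(t)\,DQ_l(X_{t-})\,dM_t,
\qquad d[M^Q]\le L^2d[M].
\]
Elements $p\in S$ are viewed as constant guesses, and we put
$\eta_l(p):=M^p_{\tau_{l+1}}-M^p_{\tau_l}$. Then
$M^Q_{\tau_{l+1}}-M^Q_{\tau_l}=\eta_l(Q_l)$ a.s. Since $S$ is finite, $\eta_l$ can
also be evaluated at anticipating random elements of $S$.

Apply It\^o's formula to mollifications of $p$, whose first and second derivatives
are bounded by $L$ and $\Lambda$. In the limit we get, a.s.\ for all $l$ and $p$,
\[
|p(X^l_{\tau_{l+1}})-p(x_l)-\eta_l(p)|\le L(V_{\tau_{l+1}}-V_{\tau_l}).
\]
For $l<j$ we have $w_{l,j}(X^l_{\tau_{l+1}})=w_{l+1,j}(x_{l+1})$. Taking
$p=w_{l,j}$ and summing, as in the Alekseev--Gr\"obner formula, we find for
$n\le j$ that
\begin{equation}\label{eq:tel}
\Big|X^j_{\tau_{j+1}}-w_{n,j}(x_n)-\sum_{l=n}^j\eta_l(w_{l,j})\Big|
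\le L(V_{\tau_{j+1}}-V_{\tau_n}).
\end{equation}

\medskip\noindent\textbf{Step 2. Blocks and the induction claim.}
We define random sets of integers, the \emph{$k$-cuts}, for $k=0,\dots,K$. The only
$0$-cut is $0$. For $k\ge1$ the first $k$-cut is $0$, and the $k$-cut following
$n$ is the least $l>n$, if there is one, such that
\[
l\text{ is a }(k-1)\text{-cut}\qquad\text{or}\qquad\rk(w_{n,l})\le k .
\]
Every $(k-1)$-cut is a $k$-cut, and every non-negative integer is a $K$-cut.
Whether $l$ is a $k$-cut is determined by $\beta_1,\dots,\beta_l$.

A \emph{$k$-block} is an integer interval $B=[n,n')$ between successive $k$-cuts.
After the last cut we take $n'=\infty$ and $\tau_\infty:=T$. We write
$\osc_B:=\osc_{[\tau_n,\tau_{n'}]}$ and $V(B):=V_{\tau_{n'}}-V_{\tau_n}$, and
likewise for other increasing processes. The times $\tau_n$ at successive $k$-cuts
are stopping times, so Lemma~\ref{lem:osc} applies to sums over $k$-blocks. By
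construction and Lemma~\ref{lem:alg}(i),
\begin{equation}\label{eq:rank}
\rk(w_{i,j})\ge k\quad\text{if $i\le j$ lie in the same $(k-1)$-block.}
\end{equation}

We prove the following by downward induction on $k$.

\smallskip\noindent\emph{Claim $(P_k)$.} There is a family $\mcQ_k$ of at most $C$
guesses which contains the constants and is closed under left multiplication by
elements of $S$. There are also random numbers $\nu_k(B)\ge0$, indexed by the
$k$-blocks, with
\[
\Big\|\sum_B\nu_k(B)\Big\|_q\le C\|V_T\|_q .
\]
Almost surely, for each $k$-block $B=[n,n')$ and each $j\in B$, one can find
$p_n,\dots,p_j\in S$ such that:
\begin{enumerate}[(1)]
\item $[n,j]$ splits into at most $C$ intervals, on each of which $(p_l)$
coincides with a member of $\mcQ_k$;
\item $p_lw_{n,l}=w_{n,j}$ for $n\le l\le j$;
\item $\big|\sum_{l=n}^j\big(\eta_l(\pi w_{l,j})-\eta_l(\pi p_l)\big)\big|
\le\nu_k(B)$ for every $\pi\in S$.
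\end{enumerate}
The $p_l$ and the intervals may anticipate. Only the members of $\mcQ_k$ have to
be adapted.

The $K$-blocks are singletons, so $(P_K)$ holds with the constant guesses, $p_n=1$
and $\nu_K=0$.

We record a consequence of $(P_k)$. For a $k$-block $B=[n,n')$ let
\[
R(B):=\sup_{j\in B}\ \sup_{\tau_j\le t\le\tau_{j+1}}|X^j_t-w_{n,j}(x_n)|,
\qquad O(B):=\sum_{Q\in\mcQ_k}\osc_BM^Q .
\]
Combine \eqref{eq:tel} with (1) and with (3) for $\pi=1$. Since $M=M^1$ and
$|X^j_t-X^j_{\tau_{j+1}}|\le\osc_BM+V(B)$, we obtain
\begin{equation}\label{eq:RB}
R(B)\le C\big(O(B)+\nu_k(B)+V(B)\big).
\end{equation}
There is only one $0$-block, and for it $R(B)=R^u$. The theorem therefore follows
from $(P_0)$, \eqref{eq:RB} and the BDG inequality. From now on we assume $(P_k)$
for some $k\ge1$ and prove $(P_{k-1})$.

\medskip\noindent\textbf{Step 3. New guesses and their error martingales.}
Fix an ordering of $S$. Given $a\in S$ and $l\ge0$, let $n$ be the last
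$(k-1)$-cut not exceeding $l$. Let $Q^a_l$ be the first $p\in S$ with
\begin{equation}\label{eq:guess}
\rk(p)=k,\qquad pw_{n,l}=a,
\end{equation}
and put $Q^a_l:=1$ if there is none. Each $Q^a$ is a guess. Set
$\mcQ_{k-1}:=\mcQ_k\cup\{\pi Q^a:\pi,a\in S\}$.

For a $k$-block $B$, let $B^-$ be the preceding $k$-block. If $l\in B$ and $i$ is
the first element of $B^-$, put $z_l:=w_{i,l}(x_i)$. For the first block we take
$i=0$ and $R(B^-):=0$. The point $z_l$ is $\mcF_{\tau_l}$-measurable and has the
same mode as $X^l$. Moreover,
\begin{equation}\label{eq:z}
|X_{t-}-z_l|\le R(B)+LR(B^-),\qquad l\in B,\quad t\in(\tau_l,\tau_{l+1}].
\end{equation}
To see this when $B$ starts at $n>0$, note that $w_{n,l}(x_n)$ and $z_l$ are the
images under $w_{n-1,l}$ of $X^{n-1}_{\tau_n}$ and $w_{i,n-1}(x_i)$.

For $Q,Q'\in\mcQ_{k-1}$ define the local martingale
\[
G^{Q,Q'}:=\int_0^\cdot\sum_l\one_{(\tau_l,\tau_{l+1}]}(t)\,
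\one_{[DQ_l(z_l)=DQ'_l(z_l)]}\,(DQ_l-DQ'_l)(X_{t-})\,dM_t .
\]
We show that, with the sum taken over all $k$-blocks,
\begin{equation}\label{eq:G}
\Big\|\sum_B\osc_BG^{Q,Q'}\Big\|_q\le C\|V_T\|_q .
\end{equation}
If $\Lambda=0$ the integrand vanishes. Otherwise put
$\alpha(B):=1\wedge\Lambda R(B)$. By \eqref{eq:z}, the integrand is bounded by
$C(\alpha(B)+\alpha(B^-))$ when $l\in B$. From \eqref{eq:RB} and the inequality
$(1\wedge(x+y))^2\le2x^2+2y$, valid for $x,y\ge0$, we get
\[
\Lambda^{-1}\alpha(B)^2\le C\big(\Lambda O(B)^2+\nu_k(B)+V(B)\big).
\]
Consequently,
\begin{align*}
\sum_B[G^{Q,Q'}](B)^{1/2}
&\le C\sum_B\big(\alpha(B)+\alpha(B^-)\big)[M](B)^{1/2}\\
&\le C\sum_B\big(\Lambda^{-1}\alpha(B)^2+\Lambda[M](B)\big)
\le C\Big(\Lambda\sum_BO(B)^2+\sum_B\nu_k(B)+V_T\Big).
\end{align*}
Lemma~\ref{lem:osc} with $r=2$ gives $\|\sum_BO(B)^2\|_q\le C\|[M]_T\|_q$. Thus the
right-hand side has $L^q$-norm at most $C\|V_T\|_q$. The same lemma with $r=1$ now
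gives \eqref{eq:G}.

\medskip\noindent\textbf{Step 4. Merging the pieces.}
Fix a $(k-1)$-block $B=[n,n')$ and $j\in B$. Let $n=n_0<\dots<n_s$ be the $k$-cuts
in $[n,j]$. Let $B_r$ be the $k$-block starting at $n_r$, and let $j_r$ be the last
element of $B_r\cap[n,j]$. Claim $(P_k)$, applied to $B_r$ and $j_r$, gives
elements $p'_l$. Put
\[
\hat p_l:=w_{j_r,j}\,p'_l,\qquad n_r\le l\le j_r .
\]
By (2), and by (3) with $\pi w_{j_r,j}$ in place of $\pi$,
\begin{equation}\label{eq:hat}
\hat p_lw_{n,l}=w_{n,j},\qquad
\Big|\sum_{l=n}^j\big(\eta_l(\pi w_{l,j})-\eta_l(\pi\hat p_l)\big)\Big|
\le\sum_{r=0}^s\nu_k(B_r).
\end{equation}
The sequence $\hat p$ has at most $C$ pieces in each $B_r$, but $s$ is not bounded.
We therefore put $a:=w_{n,j}$ and define
\[
p_l:=\begin{cases}
Q^a_l,& l\in B_r\text{ with }1\le r\le s-2,\\
\hat p_l,&\text{otherwise.}
\end{cases}
\]
At most three of the $B_r$ fall under the second case, so (1) holds for
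$\mcQ_{k-1}$.

For $r<s$ the integer $n_{r+1}$ is not a $(k-1)$-cut, so
$\rk(w_{n_r,n_{r+1}})\le k$. With \eqref{eq:rank} this shows that
$\rk(w_{i,i'})=k$ whenever $[i,i']\subset[n,j]$ contains two $k$-cuts.

Now let $l\in B_r$ with $1\le r\le s-2$. Then $w_{n,j}$, $w_{n,l}$,
$w_{n_{r-1},l}$ and $w_{j_r,j}$ all have rank $k$. So does $\hat p_l$, because
$\rk(w_{n,j})\le\rk(\hat p_l)\le\rk(w_{j_r,j})$. Thus $\hat p_l$ solves
\eqref{eq:guess}, and hence so does $Q^a_l$. This proves (2).

For the same $l$, Lemma~\ref{lem:alg}(ii) gives $D(\pi\hat p_l)=D(\pi Q^a_l)$ on
$w_{n,l}(E)$. Since $w_{n,l}=w_{n_{r-1},l}\,w_{n,n_{r-1}}$, part (i) of that lemma
gives
\[
w_{n,l}(E)=w_{n_{r-1},l}(E)\ni z_l .
\]
The two derivatives therefore agree at $z_l$. The block $B_r$ splits into at most
$C$ intervals on each of which $\pi\hat p$ coincides with some $Q\in\mcQ_k$. On
such an interval the indicator in the definition of $G^{Q,\pi Q^a}$ equals one.
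Hence the sum of $\eta_l(\pi\hat p_l)-\eta_l(\pi Q^a_l)$ over the interval is an
increment of $G^{Q,\pi Q^a}$. Together with \eqref{eq:hat}, this proves (3) with
\[
\nu_{k-1}(B):=\sum_{k\text{-blocks }B'\subset B}
\Big(\nu_k(B')+C\sum_{Q,Q'\in\mcQ_{k-1}}\osc_{B'}G^{Q,Q'}\Big).
\]
The bound on $\sum_B\nu_{k-1}(B)$ follows from $(P_k)$ and \eqref{eq:G}. This
completes the induction.
\end{proof}

\section{Necessity}\label{sec:nec}

In a smooth normed space, two contractive linear projections with the same range
coincide \cite{CS}. For linear resets, failure of (T) therefore rules out the
smooth norms used in \cite{NV}. We now show that the estimate itself fails, also
for nonlinear resets.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:max} shows that (a) implies (b). Applying (b) to
$Z=W_{\cdot\wedge t}$ gives (c).

Suppose that (T) fails. There are then idempotent loops $e,e'$ at a mode $b$ with a
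common image $F$, a point $y_0\in F$ and a unit vector $v$ such that the vector
field
\[
U(y):=(De'(y)-De(y))v
\]
does not vanish at $y_0$. This field is bounded and Lipschitz. Start at $(b,y_0)$,
fix $\lambda>0$, and put $\xi_i:=W_{(i+1)\lambda}-W_{i\lambda}$. At time
$(i+1)\lambda$ run the loop $e'$ if $\langle v,\xi_i\rangle>0$, and the loop $e$
otherwise. Each run takes a bounded number of simultaneous switches.

The resulting states $Y_i$ at the times $i\lambda$ lie in $F$, so they are fixed by
both loops. Since $\E[\xi_i\one_{[\langle v,\xi_i\rangle>0]}]=\sqrt{\lambda/2\pi}\,v$,
Taylor's formula gives
\begin{equation}\label{eq:euler}
Y_{i+1}=Y_i+\sqrt{\lambda/2\pi}\;U(Y_i)+m_i+r_i .
\end{equation}
Here the $m_i$ are martingale differences with $\E|m_i|^2\le C\lambda$, and
$|r_i|\le\Lambda|\xi_i|^2$.

Let $y$ solve $\dot y=U(y)$ with $y(0)=y_0$. This curve is continuous and not
constant. We can thus choose $s>0$ such that $y(s)$ has positive distance from the
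finite set $S(b,y_0)$. With $\lambda=2\pi s^2/n^2$, equation \eqref{eq:euler} is an
Euler scheme with step $s/n$, and its perturbation satisfies
\[
\E\max_{k\le n}\Big|\sum_{i<k}(m_i+r_i)\Big|\le C(\sqrt{n\lambda}+n\lambda)\to0 .
\]
The discrete Gr\"onwall lemma gives $Y_n\to y(s)$ in $L^1$. The elapsed time
$n\lambda$ tends to zero, so (c) fails.

Finally, let the resets be affine and $Z=W$. If (T) holds, boundedness follows from
(b). If (T) fails, then $U$ is a non-zero constant and $r_i=0$. From any initial
state we reach $\{b\}\times F$ at time $0$ by switching to $b$ and running $e$.
Taking $\lambda=T/n$ gives
\[
\E X_T=Y_0+\sqrt{nT/2\pi}\;U
\]
with at most $Cn$ switches. This is the lower bound. For $u\in\mcU^n$, telescoping
as in \eqref{eq:tel} and using only the Lipschitz bound gives
$R^u\le L\sum_{l=0}^n\osc_{[\tau_l,\tau_{l+1}]}W$. By Lemma~\ref{lem:osc} and the
Cauchy--Schwarz inequality, $\|R^u\|_q\le C\sqrt{(n+1)T}$.
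\end{proof}

The regularity in Assumption~\ref{ass:h}(ii) cannot be lowered on the H\"older
scale, even if every loop is the identity.

\begin{prop}
There is a diffeomorphism $\phi$ of $\R$, with $\frac12\le\phi'\le\frac32$ and with
$\phi'$ H\"older continuous of every order below one, that has the following
property. For $m=2$, $h_{1,2}=\phi$ and $h_{2,1}=\phi^{-1}$, the monoid $S$ has
three elements and {\rm(T)} holds. Nevertheless, for $Z=W$ and $x_0=(1,0)$ there
are controls $u^k$ with $X^{u^k}_t\to\infty$ in probability for each $t\in(0,T]$.
\end{prop}

\begin{proof}
We have $S=\{1,H_1,H_2\}$ and every loop is the identity. Put
$\ell_i:=2^{-10i^2}$ and
\[
\phi(x):=x+\sum_{i\ge1}10^i\ell_i^2\big(\cos(\pi x/\ell_i)-1\big).
\]
The stated regularity follows from $\pi\sum_i10^i\ell_i<\frac12$ and from
$\sum_i10^i\ell_i^{1-\alpha}<\infty$ for $\alpha<1$.

Fix $k$, write $\ell=\ell_k$, and let $y\in2\ell\mathbb Z$. Consider the second
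difference of $\phi$ at $y$ with step $\ell$. The terms with $i>k$ vanish on
$\ell\mathbb Z$. The term $i=k$ contributes $-4\cdot10^k\ell^2$. The terms with
$i<k$ contribute at most $\pi^2\ell^2\sum_{i<k}10^i\le2\cdot10^k\ell^2$. Hence
\[
\phi(y+\ell)+\phi(y-\ell)-2\phi(y)\le-2\cdot10^k\ell^2 .
\]

From $(1,y)$ we perform a round of two steps. First switch to mode $2$, wait until
the state hits $\phi(y\pm\ell)$, and switch back. Then wait in mode $1$ until the
state has moved by $\pm\ell$. The round ends in $2\ell\mathbb Z$ and has mean
duration at most $4\ell^2$. The second step has mean zero, and the first has mean
\[
\ell\;\frac{2\phi(y)-\phi(y-\ell)-\phi(y+\ell)}{\phi(y+\ell)-\phi(y-\ell)}
\ge\tfrac23\,10^k\ell^2 .
\]
Let $u^k$ perform $2^{-k}\ell^{-2}$ rounds, where we extend $W$ beyond $T$ and
discard any switches after $T$. The total duration has mean at most $2^{2-k}$. The
final position is at least $\frac23 5^k$ plus a centred variable of variance at
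most $2^{1-k}$. Afterwards the state follows $W$, and the claim follows.
\end{proof}

\section{Application to controlled SDDEs}\label{sec:sdde}

\subsection{Networks of reservoirs}

Let $d$ reservoirs be the vertices of a directed graph without self-loops. The
$i$-th coordinate of the state is the deviation of reservoir $i$ from its nominal
volume. Using the arc $(i,j)$ \emph{empties} $i$ into $j$: the $i$-th coordinate is
added to the $j$-th and is then set to zero. As in Remark~\ref{rem:ex}, we take one
idle mode and one mode for each arc.

These resets are linear, and their products correspond to maps of the vertex set.
So Assumption~\ref{ass:h} holds. Each arc has Euclidean norm $\sqrt2$, so the
contraction hypothesis fails. The semigroups in question were introduced by Rhodes.
Their Green's relations are studied in \cite{EGM}, where the product around a cycle
used below also appears.

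\begin{prop}
The network satisfies {\rm(T)} if and only if every vertex has at most one outgoing
arc and there is no directed cycle of length three or more.
\end{prop}

\begin{proof}
For linear maps, (T) says that an idempotent is determined by its image. Two arcs
leaving the same vertex violate this. Suppose next that
$1\to2\to\dots\to\ell\to1$ is a cycle with $\ell\ge3$. Emptying
$\ell,\ell-1,\dots,1$ in this order permutes $2,\dots,\ell$ cyclically and merges
$1$ with $\ell$. The $(\ell-1)$-th power of this product sends $1$ to $\ell$ and
fixes all other vertices. It has the same image as the arc $(1,2)$, so (T) fails.

Conversely, assume the two graph conditions. Consider an idempotent product whose
image is the vertex set $I$, so that it fixes each vertex of $I$. A vertex of $I$
that lies on no cycle is never emptied, since its content could not return. If both
vertices of a $2$-cycle belong to $I$, neither is emptied, since their contents
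would merge. Now let $i'$ be the first vertex of $I$ on the unique walk from a
vertex $i$. Either $i'$ is never emptied, or it is the only vertex of $I$ on a
$2$-cycle that the walk cannot leave. In both cases the product sends $i$ to $i'$.
It is therefore determined by $I$.
\end{proof}

Thus, with Brownian inflows, a converging river system has moments that are bounded
uniformly in the control, even with a pump at its downstream end. Three reservoirs
connected in a one-way ring give growth of order $\sqrt n$.

\subsection{A general SDDE model}

We now use the dynamics and the reward of \cite[Section 5.2]{P}. The filtration is
the completed one generated by $W$ and an independent Poisson random measure with
intensity $dt\,\mu(dz)$, where $\mu$ is finite. Let $\tilde\Gamma$ be the
compensated measure. We fix the initial mode and write $X^u$ for the
$\R^d$-component of the state. It has a deterministic c\`adl\`ag initial segment on
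$[-\delta,0]$, $\delta>0$, and is reset at the switches. Between switches it solves
\[
dX_t=a(t,X_t,X_{t-\delta})\,dt+\sigma(t,X_t,X_{t-\delta})\,dW_t
+\int\gamma(t,X_{t-},X_{t-\delta},z)\,\tilde\Gamma(dt,dz).
\]
We maximize $J(u):=\E[\Psi(u)-\Phi(u)]$ over $\mcU$, where
\[
\Psi(u):=\int_0^Tf(t,X^u_t)\,dt+g(X^u_T),\qquad
\Phi(u):=\sum_{j=1}^Nc_{\beta_{j-1},\beta_j}(\tau_j).
\]

\begin{ass}\label{ass:sdde}
Let $q>1$. Put $\vartheta=1$ if the resets are affine and $\vartheta=\frac12$
otherwise.
\begin{enumerate}[(i)]
\item The coefficients are measurable. Uniformly in $t$, the maps $a$ and $\sigma$
are Lipschitz in $(x,y)$, and $\gamma$ is Lipschitz in $(x,y)$ with constant
$\rho(z)$, where $\int\rho^{4q}d\mu<\infty$. Moreover,
\[
|a|\le C(1+|x|+|y|),\quad|\sigma|\le C(1+|x|+|y|)^\vartheta,\quad
|\gamma|\le\rho(z)(1+|x|+|y|)^\vartheta .
\]
\item The functions $f$ and $g$ are continuous, and $|f(t,x)|+|g(x)|\le C(1+|x|^q)$.
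\item The costs $c_{b,b'}\ge0$ are adapted, c\`adl\`ag and quasi-left continuous,
with $\E\sup_tc_{b,b'}(t)<\infty$. For some $\epsilon>0$, almost surely, every
closed sequence of switches made at non-decreasing times costs at least $\epsilon$.
\end{enumerate}
\end{ass}

Solving successively between switches gives a unique solution $X^u$ for each
$u\in\mcU$.

\begin{thm}\label{thm:sdde}
Let Assumptions~\ref{ass:h} and \ref{ass:sdde} and condition {\rm(T)} hold. Then
\begin{equation}\label{eq:mom}
\sup_{u\in\mcU}\E\Big[\sup_{t\le T}|X^u_t|^{2q}\Big]<\infty,
\end{equation}
and there is a $u^*\in\mcU$ with $J(u^*)=\sup_{\mcU}J<\infty$.

Conversely, suppose that affine resets satisfy Assumption~\ref{ass:h} but not
{\rm(T)}. Then $\sup_{\mcU}J=\infty$ for $a=0$, $\gamma=0$, $\sigma=\mathrm{Id}$,
$f=0$, $g(x)=|x|^3$ and any constant positive switching costs.
\end{thm}

The converse follows from Theorem~\ref{thm:main}, since $n$ switches earn an amount
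of order $n^{3/2}$. We prove the moment bound first, then a continuity lemma, and
finally existence.

\begin{proof}[Proof of \eqref{eq:mom}]
The process $X^u$ is the switched process for the driver in which $A$ is the drift
integral and $M$ is the sum of the two stochastic integrals. Put
$\bar X_t:=1+\sup_{-\delta\le s\le t}|X^u_s|$ and
$\theta:=\inf\{t\ge 0:\bar X_t\ge r\}\wedge T$. The BDG inequality and Kunita's
inequality \cite[Theorem 4.4.23]{App} give
\[
\E[M]_{t\wedge\theta}^{p/2}\le C\,\E\int_0^{t\wedge\theta}
\Big(|\sigma|^p+\int|\gamma|^pd\mu\Big)ds
\le C\,\E\int_0^{t\wedge\theta}\bar X_s^{\vartheta p}ds,\qquad p\in\{2q,4q\}.
\]
Apply \eqref{eq:bdg} in $L^{2q}$ to the driver stopped at $t\wedge\theta$. The case
$p=4q$ is needed only if $\Lambda>0$, and then $\vartheta p=2q$. Since $Sx_0$ is
finite, we obtain
\[
\E\bar X_{t\wedge\theta}^{2q}\le C+C\,\E\int_0^{t\wedge\theta}\bar X_s^{2q}ds<\infty,
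\]
with $C$ independent of $u$ and $r$. Apply Gr\"onwall's lemma and let $r\to\infty$.
\end{proof}

\begin{rem}
The exponent $\frac12$ cannot be raised. In Remark~\ref{rem:ex} take
$\psi(y)=1-\cos y$, so that (T) holds. Between switches let $dx=0$ and
$dy=(1+x^2)^{\vartheta/2}dW^1$, with $\frac12<\vartheta\le1$. Start at the origin
and apply $\phi_3$ at the multiples of $\lambda$. The first coordinate is then a
non-decreasing Markov chain. Locally uniformly in $x$, its increments have mean
$\frac\lambda2(1+x^2)^\vartheta+O(\lambda^2)$ and variance $O(\lambda^2)$. Up to any
fixed level it therefore converges in probability, as $\lambda\to0$, to the solution
of $\dot x=\frac12(1+x^2)^\vartheta$. This solution explodes, so \eqref{eq:mom}
fails for large $T$.
\end{rem}

\begin{lem}\label{lem:cont}
Let Assumptions~\ref{ass:h} and \ref{ass:sdde} and condition {\rm(T)} hold. Fix $n$
and let $u^i,\tilde u^i\in\mcU^n$. Suppose that, for each $j\le n$,
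$\tau^i_j-\tilde\tau^i_j\to0$ in probability and
$\Prob[\beta^i_j\ne\tilde\beta^i_j]\to0$. Then $J(u^i)-J(\tilde u^i)\to0$.
\end{lem}

\begin{proof}
We suppress the index $i$. Let $X^j$ and $\tilde X^j$ be the solutions on
$[-\delta,T]$ under the two controls truncated after $j$ switches. Put
$\bar\tau_j:=\tau_j\vee\tilde\tau_j$. We show by induction on $j$ that
\begin{equation}\label{eq:cont}
\E\Big[\int_0^T|X^j_t-\tilde X^j_t|^2dt
+\sup_{\bar\tau_j\le t\le T}|X^j_t-\tilde X^j_t|^2\Big]\to0 .
\end{equation}
This is trivial for $j=0$. The processes $X^{j-1}$ and $X^j$ have no resets after
$\tau_j$. By It\^o's isometry and \eqref{eq:mom}, their increments over
$(\tau_j,\bar\tau_j]$ tend to zero in $L^2$. The same is true for the other
control. The induction hypothesis and the Lipschitz property of the resets then
give $X^j_{\bar\tau_j}-\tilde X^j_{\bar\tau_j}\to0$ in probability. Since $2q>2$,
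the convergence also holds in $L^2$.

Before $\tau_j\wedge\tilde\tau_j$ we have $X^j-\tilde X^j=X^{j-1}-\tilde X^{j-1}$.
It follows that $\E\int_0^{\bar\tau_j}|X^j_t-\tilde X^j_t|^2dt\to0$. After
$\bar\tau_j$ both processes solve the same Lipschitz equation without resets, and
Gr\"onwall's lemma gives \eqref{eq:cont}. Taking $j=n$ and using \eqref{eq:mom}, we
get $\Psi(u^i)-\Psi(\tilde u^i)\to0$ in probability and hence in $L^1$.

It remains to treat the costs. By quasi-left continuity, the process counting the
jumps of $c_{b,b'}$ of size greater than $\varepsilon$ has a continuous
compensator. By Lenglart's inequality, the probability of such a jump in
$(\tau_j\wedge\tilde\tau_j,\bar\tau_j]$ tends to zero. A c\`adl\`ag path oscillates
by at most $2\varepsilon$ on all sufficiently short intervals that contain no such
jump. Thus $c_{b,b'}(\tau_j)-c_{b,b'}(\tilde\tau_j)\to0$ in probability, and
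dominated convergence finishes the proof.
\end{proof}

We construct the optimal control one switch at a time. The pasting and the
monotone limits below are modelled on the treatment of optimal stopping through
families of random variables; see \cite{KQ}.

\begin{proof}[Proof of existence in Theorem~\ref{thm:sdde}]
By \eqref{eq:mom}, the variables $\Psi(u)$ are bounded in $L^2$, so
$J^*:=\sup_{\mcU}J$ is finite. We also have $\Phi(u)\ge\epsilon\lfloor N/m\rfloor$.
By pathwise uniqueness, two controls give the same $\Psi$ and $\Phi$ a.s.\ on the
event where they coincide.

A \emph{prefix} $\bv$ of length $k$ consists of the first $k$ pairs of a control.
Its \emph{deficit} is
\[
\Delta(\bv):=J^*-\sup\{J(u):u\text{ begins with }\bv\}.
\]
In Steps 1--3 we fix a prefix $\bv$ of length $k$ with $\Delta(\bv)=0$. A pair
$(\tau,\beta)$ is an \emph{extension} if $(\bv,\tau,\beta)$ is a prefix, and we
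write $\Delta(\tau,\beta)$ for the deficit of that prefix.

\medskip\noindent\textbf{Step 1.} Let $(\tau^i,\beta^i)$ and
$(\tilde\tau^i,\tilde\beta^i)$ be extensions with $\tau^i-\tilde\tau^i\to0$ in
probability and $\Prob[\beta^i\ne\tilde\beta^i]\to0$. We claim that the difference
of their deficits tends to zero.

Making no further switches shows that the deficits of extensions are uniformly
bounded. Nearly optimal continuations therefore have $\E N\le C$. Truncating one
after $n>k$ switches does not increase $\Phi$, and changes $\E\Psi$ by at most
$Cn^{-1/2}$. So, given $\varepsilon>0$, each $(\tau^i,\beta^i)$ has an
$\varepsilon$-optimal continuation in $\mcU^n$, with $n$ independent of $i$.

Let $(\tau_j,\beta_j)_{j\ge k+2}$ be the later pairs of that continuation. Continue
$(\tilde\tau^i,\tilde\beta^i)$ by $(\tau_j\vee\tilde\tau^i,\beta_j)_{j\ge k+2}$ on
the event $[\beta^i=\tilde\beta^i]$, and make no further switches on its
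complement. This is a control, because the event belongs to
$\mcF_{\tau^i\vee\tilde\tau^i}$. The claim follows from Lemma~\ref{lem:cont} and
symmetry.

\medskip\noindent\textbf{Step 2.} Let $(\tau^i,\beta^i)_{i\ge1}$ be extensions and
put $\theta:=\inf_i\tau^i$. Let $\beta$ be $\mcF_\theta$-measurable with
$\inf\{\tau^i:\beta^i=\beta\}=\theta$, where $\inf\emptyset=\infty$. Then
$(\theta,\beta)$ is an extension, and we claim that
\begin{equation}\label{eq:paste}
\Delta(\theta,\beta)\le\sum_i\Delta(\tau^i,\beta^i).
\end{equation}
Take continuations $u,u'$ of two extensions with times $\tau,\tau'$, and an event
in $\mcF_{\tau\wedge\tau'}$. Exchanging $u$ and $u'$ on this event gives two
controls whose rewards add up to $J(u)+J(u')$. Neither reward exceeds $J^*$. Hence
the deficit of a pasted extension is at most the sum of the two deficits.

Now paste the extensions $(\tau^i,\beta^i)$ successively by the following rule. Of
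two pairs, keep the earlier one (the first one in a tie) if its mode is $\beta$,
and keep the other one if not. The rule is decided at the earlier of the two times.
The resulting times converge a.s.\ to $\theta$, and the resulting modes are
eventually equal to $\beta$. Step 1 gives \eqref{eq:paste}.

\medskip\noindent\textbf{Step 3.} We show that $\bv$ has an extension with deficit
zero. Choose extensions with $\Delta(\tau^i,\beta^i)\le2^{-i}$, and put
$\theta^n:=\inf_{i\ge n}\tau^i$. Let $\hat\beta^n$ be the first
$b\in\mcI\cup\{\dagger\}$ for which the stopping time
$\inf\{\tau^i:i\ge n,\ \beta^i=b\}$ equals $\theta^n$. This variable is
$\mcF_{\theta^n}$-measurable, and \eqref{eq:paste} gives
$\Delta(\theta^n,\hat\beta^n)\le2^{1-n}$.

The times $\theta^n$ increase to a stopping time $\theta$. By Step 1,
$\Delta(\theta,\hat\beta^n)\to0$. Pass to a subsequence along which these deficits
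are summable, and let $\beta$ be the first value that $\hat\beta^n$ takes
infinitely often along it. Applying \eqref{eq:paste} to the tails of the
subsequence gives $\Delta(\theta,\beta)=0$.

\medskip\noindent\textbf{Step 4.} Starting from the empty prefix, Step 3 produces a
sequence of pairs $u^*$ all of whose prefixes have deficit zero. Choose controls
$u^k$ that share their first $k$ pairs with $u^*$ and satisfy $J(u^k)\to J^*$. By
monotone convergence,
\[
\E\Phi(u^*)\le\liminf_k\E\Phi(u^k)<\infty .
\]
Thus the number $N^*$ of switches in $u^*$ is a.s.\ finite, and $u^*\in\mcU$. We
have $u^k=u^*$ on $[N^*<k]$, so the $L^2$-bound gives $\E\Psi(u^k)\to\E\Psi(u^*)$.
It follows that $J(u^*)\ge J^*$.
\end{proof}

Two questions remain open here. One is to find a criterion for finite monoids of
resets that are only Lipschitz. The other is to describe, when tangency fails, the
full set of states that can be reached in an arbitrarily short time.

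\end{document}
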